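\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Th}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{co}{Corollary}
\newtheorem{pr}{Property}
\newtheorem{pro}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Pc}{{\rm P}_{\rm c}}
\newcommand{\Cs}{C_{\rm SDC}}
\newcommand{\Le}[1]{\stackrel{\rm (#1)}{\leq}}

\begin{document}

\title{Strong Converse Exponent for Entanglement Assisted Channels With Quantum State Information at the Sender}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite dimensional memoryless quantum channels with noncausal state information at the sender. In our main model the channel state is a quantum system entangled with the sender, and the sender and the receiver share unlimited entanglement. We determine the exact exponent of the probability of correct decoding. Its formula involves one channel use and an auxiliary system of unrestricted dimension. The exponent is positive at every rate above the capacity and is not changed by quantum feedback. When the state is classical, we also prove exponential decay above the capacity without entanglement assistance. This second result holds for arbitrary quantum channels and allows a rate limited description of the state at the receiver.
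\end{abstract}

\section{Introduction}

Gel'fand and Pinsker \cite{gp} found the capacity of a discrete memoryless channel whose state sequence is revealed to the sender in advance. The strong converse is due to Tyagi and Narayan \cite{tn}. Oohama \cite{oohama} showed that the correct probability above the capacity decays exponentially, and gave a lower bound on the exponent. His proof chooses auxiliary distributions recursively and uses a pointwise form of Csisz\'ar's sum identity. He also points out a gap in his earlier treatment of the model of \cite{heg,steinberg}, where the receiver obtains a rate limited description of the state.

Two quantum versions of the problem have been studied. In the model of Dupuis \cite{dupuis}, the state is a quantum system, the sender holds its purification, and entanglement with the receiver is free. We call it the quantum Gel'fand--Pinsker channel (the QGPC). Dupuis found its capacity, and one-shot bounds were given in \cite{ajw}. In the model of Boche, Cai and N\"otzel \cite{bcn}, the state is classical, the output is quantum, and there is no entanglement. Its capacity is given by a multi-letter formula. To our knowledge, no strong converse has been published for either model. The classical proofs condition on the values of states and outputs, and a quantum system has no such values.

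In this paper we determine the exact strong converse exponent of every finite dimensional QGPC, with or without quantum feedback. We show that it grows at least quadratically just above the capacity. For a classical state and no entanglement, we prove the exponential strong converse for all finite dimensional quantum channels and every rate of the state description. In that case we obtain a lower bound on the exponent and not its exact value.

The closest quantum results concern channels without state. With entanglement assistance, the exponential strong converse was proved by Gupta and Wilde \cite{gw} and extended to feedback in \cite{cmw}. Li and Yao \cite{ly} proved that its exponent is exact, building on \cite{mo}. Beigi and Tomamichel \cite{bt} recently obtained strong converses without assistance from a quantum blowing-up argument.

Our converse for the QGPC replaces the states by the outputs one at a time, as in \cite{oohama}. It measures each step by a ratio of Schatten norms, as in \cite{djkr,cmw}. We evaluate this ratio by the substitution behind the chain rule of Dupuis, Fawzi and Renner \cite{dfr}. The direct part has a difficulty that is absent without state: the operators which optimize the ratio cannot be prepared by the sender, who has no control over the state. We use a fixed point theorem to put them in a normal form, and we turn this form into a code by binning with random unitaries. For the classical state we combine the projector approximation of \cite{bt} with a change of measure as in \cite{tw} and Marton's coupling \cite{marton}.

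\section{Coding Problems for State Dependent Quantum Channels}

All Hilbert spaces are finite dimensional, $d_B$ is the dimension of a system $B$, and logarithms are natural. For an operator $Z$ on $UAS$ we write $Z_{US}$, $Z_U$, and so on for its partial traces. Identities on the remaining tensor factors are omitted, and negative powers are taken on the support. We reserve the word state for the channel state.

A QGPC is specified by a density operator $\sigma$ on $S$ and a quantum channel $\cN$ from $AS$ to $B$. The $t$th use acts on an input $A_t$ and a state $S_t$. The states $S^n$ have the density operator $\sigma^{\otimes n}$, and the sender holds a purification of them from the start. This includes imperfect state information, since the part of the purification which the sender lacks can be put into $S$ and discarded by $\cN$. By restricting $S$ and $B$, we assume $\sigma>0$ and $\cN(I)>0$.

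A code of length $n$ transmits a uniform message $k\in\{1,\dots,M\}$. The sender and the receiver initially share an arbitrary density operator, independent of the message and of the states. At time $t$ the sender produces $A_t$ by applying to all her systems a channel which depends on $k$. The receiver obtains $B_t$. In a code with feedback, he may then apply a channel to all his systems and return a part of the result to the sender. After time $n$ he decodes by a measurement $\{D_k\}$. We write $\Pc$ for the average probability of correct decoding.

For a density operator $\rho$ on $UAS$, write $\rho_{UB}=\cN(\rho)$. Set
\[
C:=\sup_{\rho:\ \rho_S=\sigma}\{I(U;B)-I(U;S)\}.
\]
Here and below, a supremum over operators on $UAS$ also runs over all finite dimensions of $U$. The following is the form of Dupuis's theorem for classical messages.

\begin{Th}[Dupuis \cite{dupuis}]\label{Th:D}
The capacity of the QGPC is $C$.
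\end{Th}

For real $R$, define
\[
G^{(n)}(R):=\inf\Bigl\{-\frac1n\log\Pc:\ \text{codes of length $n$ without feedback with } M\geq e^{nR}\Bigr\}.
\]
Using two codes in succession gives
\[
(n+m)\,G^{(n+m)}\Bigl(\frac{nR+mR'}{n+m}\Bigr)\leq nG^{(n)}(R)+mG^{(m)}(R').
\]
Hence $G(R):=\lim_n G^{(n)}(R)=\inf_n G^{(n)}(R)$ exists. Blind guessing gives $0\leq G(R)\leq\max\{R,0\}$. The function $G$ is nondecreasing and midpoint convex. It is therefore convex, and its slopes lie in $[0,1]$.

Our second model, which we call the SDC, has a classical state and no shared entanglement or feedback. It is specified by a distribution $p$ on a finite set $\mathcal S$ and quantum channels $\cN_s$, $s\in\mathcal S$, from $A$ to $B$. The state sequence $s^n$ has the distribution $p^n$, and the channel is $\cN_{s^n}:=\cN_{s_1}\otimes\cdots\otimes\cN_{s_n}$. A code with description rate $R_{\rm d}\geq0$ consists of
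\begin{itemize}
\item a map $\phi$ on $\mathcal S^n$ taking at most $e^{nR_{\rm d}}$ values,
\item an input density operator on $A^n$ for each pair $(k,s^n)$, and
\item a measurement $\{D_{k|j}\}_{k=1}^M$ on $B^n$ for each description $j=\phi(s^n)$.
\end{itemize}
The capacity $\Cs(R_{\rm d})$ is the supremum of those $R$ for which there are such codes with $M\geq e^{nR}$ and $\Pc\to1$. We shall need the following direct theorem.

\begin{Th}[Boche, Cai and N\"otzel \cite{bcn}]\label{Th:BCN}
Consider a memoryless channel with a finite classical input $X$, a finite i.i.d.\ state $S$ known noncausally to the sender, and a quantum output $B$. For any conditional distribution of $X$ given $S$, every rate below $I(X;B)-I(X;S)$ is achievable without entanglement.
\end{Th}

\section{Main Results}

For $\alpha>1$ we always write
\[
\theta:=\frac{\alpha-1}{\alpha},\qquad \bar\theta:=1-\theta=\frac1\alpha,\qquad \|Z\|_\alpha:=(\tr Z^\alpha)^{1/\alpha}\quad (Z\geq0).
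\]
The sandwiched R\'enyi divergence \cite{mdsft,wwy} is
\[
D_\alpha(\rho\|\omega):=\frac1\theta\log\|\omega^{-\theta/2}\rho\,\omega^{-\theta/2}\|_\alpha
\]
if the support of $\rho$ lies in that of $\omega$, and is $+\infty$ otherwise. It is additive on tensor products, is not below the relative entropy $D(\rho\|\omega)$, and does not increase under quantum channels \cite{fl}. For positive definite density operators $\nu$ on $S$ and $\tau$ on $B$, define
\begin{align*}
\Delta_\alpha(\nu,\tau)&:=\sup_{\rho}\bigl\{D_\alpha(\rho_{UB}\|\rho_U\otimes\tau)-D_\alpha(\rho_{US}\|\rho_U\otimes\nu)\bigr\}.
\end{align*}
The supremum is over all density operators on $UAS$, with no constraint on $\rho_S$. Furthermore, set
\[
C_\alpha:=\inf_{\nu,\tau}\bigl\{\Delta_\alpha(\nu,\tau)+D_\alpha(\sigma\|\nu)\bigr\},\qquad
F(R):=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\,(R-C_\alpha).
\]

\begin{pr}\label{pr:1}
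\mbox{}
\begin{itemize}
\item[a)] With the supremum taken over all nonzero $Z\geq0$ on $UAS$,
\[
e^{\theta\Delta_\alpha(\nu,\tau)}=\sup_Z\frac{\|\tau^{-\theta/2}\cN(Z)\,\tau^{-\theta/2}\|_\alpha}{\|\nu^{-\theta/2}Z_{US}\,\nu^{-\theta/2}\|_\alpha}.
\]
\item[b)] There are positive definite density operators $\nu_0,\tau_0$ such that every density operator $\rho$ on $UAS$ satisfies
\[
D(\rho_{UB}\|\rho_U\otimes\tau_0)-D(\rho_{US}\|\rho_U\otimes\nu_0)+D(\sigma\|\nu_0)\leq C.
\]
\item[c)] Let $\lambda_0$ be the smallest of the eigenvalues of $\nu_0$ and $\tau_0$, and set $\ell:=\log(2+d_B/\lambda_0)$. For $0<s\leq1/(2\ell)$,
\[
C_{1+s}\leq C+6\ell^2s.
\]
\item[d)] For $R>C$,
\[
F(R)\geq\min\Bigl\{1,\ \frac{(R-C)^2}{36\,\ell^2}\Bigr\}.
\]
\end{itemize}
\end{pr}

Property \ref{pr:1} is proved in the Appendix. The constant $\ell$ depends only on $(\sigma,\cN)$. The next two theorems are our main result.

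\begin{Th}\label{Th:conv}
For any QGPC, any $n$, and any code of length $n$ with $M\geq e^{nR}$, with or without feedback,
\[
\Pc\leq\exp\{-nF(R)\}.
\]
\end{Th}

\begin{Th}\label{Th:exact}
For any QGPC and any $R$, we have $G(R)=F(R)$. The optimal exponent for codes with feedback is also $F(R)$.
\end{Th}

When $d_S=1$, $C_\alpha$ is the sandwiched R\'enyi mutual information of the channel, and we recover the exponent of \cite{gw,cmw,ly}. The two theorems give the following strong converse.

\begin{co}\label{co:1}
For any QGPC, $G(R)>0$ if and only if $R>C$. Moreover, let $\varepsilon\in(0,1)$ and $n>\log\frac1{1-\varepsilon}$. Every code of length $n$ with $\Pc\geq1-\varepsilon$, with or without feedback, satisfies
\[
\frac1n\log M\leq C+6\ell\sqrt{\frac1n\log\frac1{1-\varepsilon}}.
\]
\end{co}

Our result for a classical state without entanglement is the following.

\begin{Th}\label{Th:SDC}
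There is a constant $\kappa>0$, depending only on $d_B$, with the following property. For any SDC, any $R_{\rm d}\geq0$, any $R>\Cs(R_{\rm d})$, and any code of length $n$ with description rate $R_{\rm d}$ and $M\geq e^{nR}$,
\[
\Pc\leq2\exp\bigl\{-n\kappa\min\{1,\,(R-\Cs(R_{\rm d}))^3\}\bigr\}.
\]
\end{Th}

Theorem \ref{Th:SDC} covers the model of \cite{bcn}, where $R_{\rm d}=0$ and the input is classical, and the classical model of \cite{steinberg}.

\section{Proofs of the Main Results}

We begin with the converse for the QGPC.

{\it Proof of Theorem \ref{Th:conv}:}
Fix $\alpha,\nu,\tau$ and a code. Let $Y_t$ be the receiver's system at the end of time $t$. Let $\mathcal R_t$ be the channel from $Y_{t-1}B_t$ to $Y_t$ given by his operation, with the returned part traced out. Let $\omega_0$ be the initial density operator of $Y_0$, and define recursively
\[
\omega_t:=\mathcal R_t(\omega_{t-1}\otimes\tau).
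\]
These operators do not depend on the message. Fix a message $k$, let $\rho^{(t)}$ be the density operator of $Y_tS_{t+1}^n$, and set
\[
\Phi_t:=D_\alpha\bigl(\rho^{(t)}\,\big\|\,\omega_t\otimes\nu^{\otimes(n-t)}\bigr).
\]
Then $\Phi_0=nD_\alpha(\sigma\|\nu)$.

Suppose that $\Phi_{t-1}$ is finite. Put $U=Y_{t-1}S_{t+1}^n$ and $\omega=\omega_{t-1}\otimes\nu^{\otimes(n-t)}$. Let $\rho$ be the density operator of $UA_tS_t$ just before the $t$th use. The sender does not act on $US_t$, so $\rho_{US_t}=\rho^{(t-1)}$. In particular, the support of $\rho_U$ lies in that of $\omega$. We have
\[
\Phi_t\Le{a}D_\alpha(\cN(\rho)\|\omega\otimes\tau)
\Le{b}D_\alpha(\rho_{US_t}\|\omega\otimes\nu)+\Delta_\alpha(\nu,\tau)
=\Phi_{t-1}+\Delta_\alpha(\nu,\tau).
\]
Step (a) is data processing under $\mathcal R_t$. Step (b) is Property \ref{pr:1} part a) with $Z=\omega^{-\theta/2}\rho\,\omega^{-\theta/2}$. Hence $\Phi_n\leq nc$, where $c:=\Delta_\alpha(\nu,\tau)+D_\alpha(\sigma\|\nu)$.

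Let $p_k$ be the correct probability for message $k$, and let $q_k:=\tr D_k\omega_n$. Data processing under the measurement $\{D_k,I-D_k\}$ gives $p_k\leq e^{n\theta c}q_k^\theta$. Since $\sum_kq_k=1$ and $q\mapsto q^\theta$ is concave,
\begin{equation}\label{eq:conv}
M^\theta\,\Pc\leq e^{n\theta c}.
\end{equation}
Optimizing over $\nu,\tau$ and $\alpha$ proves the theorem. \hfill\IEEEQED

We next show that (\ref{eq:conv}) is asymptotically attained. This takes three lemmas. The first is a binning code in which random unitaries play the role of the auxiliary codewords.

\begin{lm}\label{lm:code}
Let $Z\geq0$ act on $UAS$, let $T\geq0$ act on $UB$, and set $\hat Z:=\sigma^{-1/2}Z_{US}\,\sigma^{-1/2}$. Suppose that, for some $u,w>0$,
\[
\hat Z\leq I,\qquad \hat Z_S\leq uI,\qquad T\leq I,\qquad T_B\leq wI.
\]
Put $d:=d_U$ and $\gamma:=2+\log\bigl[d\,(d_B+d_S\max\{1,d/w\})\bigr]$. Then there is a code of length one without feedback such that
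\[
M^\theta\,\Pc\geq\frac{\tr T\cN(Z)}{4\gamma^2\,u^{\bar\theta}w^\theta}.
\]
\end{lm}

\begin{IEEEproof}
Replacing $u$ and $w$ by $\min\{u,d\}$ and $\min\{w,d\}$ preserves the hypotheses and $\gamma$. We may therefore assume $u,w\leq d$. If $w\geq u$, then
\[
\tr T\cN(Z)\leq\tr Z=\tr\sigma\hat Z_S\leq u\leq u^{\bar\theta}w^\theta,
\]
and the code with one message suffices. Otherwise set
\[
L:=\lfloor d/u\rfloor\geq\frac d{2u},\qquad M:=\lfloor u/w\rfloor\geq\frac u{2w}.
\]
Draw independent Haar unitaries $W_{kl}$ on $U$, for $k\leq M$ and $l\leq L$. Since $L\leq d/u$ and $ML\leq d/w$, each of the $M+1$ sums
\begin{equation}\label{eq:sums}
\sum_lW_{kl}\hat ZW_{kl}^*\quad(1\leq k\leq M),\qquad \sum_{k,l}W_{kl}TW_{kl}^*
\end{equation}
has expectation at most $I$.

We use the operator Chernoff bound \cite{aw,tropp} in the following form. If independent random matrices of size $D$ lie between $0$ and $I$, and their sum has expectation at most $I$, then the sum has an eigenvalue above $\gamma$ with probability at most $D\exp(e-1-\gamma)$. By the choice of $\gamma$,
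\[
(Mdd_S+dd_B)\exp(e-1-\gamma)\leq\exp(e-3)<1.
\]
Hence we can fix unitaries for which all the sums in (\ref{eq:sums}) are at most $\gamma I$.

The operator $Z^k:=(\gamma d)^{-1}\sum_lW_{kl}ZW_{kl}^*$ then satisfies $Z^k_{US}\leq(I/d)\otimes\sigma$. Thus
\[
\rho^k:=Z^k+\bigl[(I/d)\otimes\sigma-Z^k_{US}\bigr]\otimes I_A/d_A
\]
is a density operator with $\rho^k_{US}=(I/d)\otimes\sigma$. Let $U$ be the receiver's half of a maximally entangled pair. The sender holds a purification of $(I/d)\otimes\sigma$, so by Uhlmann's theorem she can prepare $\rho^k$ by acting on her own systems.

The operators $\gamma^{-1}\sum_lW_{kl}TW_{kl}^*$, $1\leq k\leq M$, sum to at most $I$. The receiver completes them to a measurement. Keeping only the terms in which the encoder and the decoder have the same index $l$, we obtain
\[
\Pc\geq\frac{L}{\gamma^2d}\tr T\cN(Z)\geq\frac{\tr T\cN(Z)}{2\gamma^2u}.
\]
Multiplying by $M^\theta\geq\frac12(u/w)^\theta$ proves the lemma.
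\end{IEEEproof}

The second lemma provides the normal form. For a nonzero $Z\geq0$ on $UAS$ and positive definite density operators $\mu$ on $S$ and $\tau$ on $B$, define
\begin{equation}\label{eq:zx}
\zeta:=\bigl(\mu^{\bar\theta/2}\sigma^{-1/2}Z_{US}\,\sigma^{-1/2}\mu^{\bar\theta/2}\bigr)^\alpha,\qquad
\xi:=\bigl(\tau^{-\theta/2}\cN(Z)\,\tau^{-\theta/2}\bigr)^\alpha.
\end{equation}

\begin{lm}\label{lm:fix}
For any $c<C_\alpha$ and $\eta>0$ there exist $U,Z,\mu,\tau$ such that
\[
\tr\zeta=1,\qquad \tr\xi>e^{\alpha\theta c},\qquad \zeta_S\leq e^\eta\mu,\qquad \frac{\xi_B}{\tr\xi}\leq e^\eta\tau.
\]
\end{lm}

\begin{IEEEproof}
Fix $(\mu,\tau)$. By the polar decomposition, $\mu^{\bar\theta/2}\sigma^{-1/2}=b\,W\nu^{-\theta/2}$ for a unitary $W$, a number $b>0$, and a positive definite density operator $\nu$. Then
\[
1=\|\mu^{\bar\theta}\|_\alpha=b^2\,\|\nu^{-\theta/2}\sigma\nu^{-\theta/2}\|_\alpha=b^2e^{\theta D_\alpha(\sigma\|\nu)},
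\]
and so
\[
(\tr\zeta)^{1/\alpha}=e^{-\theta D_\alpha(\sigma\|\nu)}\,\|\nu^{-\theta/2}Z_{US}\,\nu^{-\theta/2}\|_\alpha.
\]
By Property \ref{pr:1} part a) and $c<C_\alpha$, some $Z$ satisfies
\begin{equation}\label{eq:gain}
\tr\xi-e^{\alpha\theta c}\tr\zeta>0.
\end{equation}
The same $Z$ satisfies (\ref{eq:gain}) in a neighborhood of $(\mu,\tau)$.

Let $\mathcal P$ be the compact convex set of pairs of density operators with $\mu\geq(1-e^{-\eta})I/d_S$ and $\tau\geq(1-e^{-\eta})I/d_B$. Cover $\mathcal P$ by finitely many of these neighborhoods, with operators $Z_i$ on $U_iAS$. Take a continuous partition of unity $\{g_i\}$ subordinate to the cover. On the fixed space $U=\bigoplus_iU_i$, set
\[
Z(\mu,\tau):=\bigoplus_ig_i(\mu,\tau)Z_i.
\]
The left side of (\ref{eq:gain}) is additive under direct sums and homogeneous of degree $\alpha$ in $Z$. Hence $Z(\mu,\tau)$ satisfies (\ref{eq:gain}) at every point of $\mathcal P$.

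Form $\zeta$ and $\xi$ from $Z(\mu,\tau)$, $\mu$ and $\tau$. The map
\[
(\mu,\tau)\mapsto e^{-\eta}\Bigl(\frac{\zeta_S}{\tr\zeta},\frac{\xi_B}{\tr\xi}\Bigr)+(1-e^{-\eta})\Bigl(\frac I{d_S},\frac I{d_B}\Bigr)
\]
is continuous from $\mathcal P$ to itself, so it has a fixed point by Brouwer's theorem. At that point we rescale $Z$ so that $\tr\zeta=1$. All four assertions then hold.
\end{IEEEproof}

The third lemma splits a tensor power of the normal form into pieces that meet the hypotheses of Lemma \ref{lm:code}.

\begin{lm}\label{lm:flat}
Let $\zeta$ on $UQ$ and $\mu>0$ on $Q$ be density operators with $\zeta_Q\leq e^\eta\mu$, and let $\beta>0$. Then
\[
\bigl(\mu^{-\beta/2}\zeta^{\beta/2}\bigr)^{\otimes n}=\sum_ir_i^{\beta/2}\,\Gamma_i,
\]
where the number of terms is at most polynomial in $n$, $|\log r_i|=O(n)$ uniformly in $i$, and
\[
\Gamma_i\Gamma_i^*\leq I,\qquad (\Gamma_i\Gamma_i^*)_{Q^n}\leq\frac{e^{n\eta}}{r_i}\,I.
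\]
\end{lm}

\begin{IEEEproof}
Let $\Pi_a$ and $P_b$ be the spectral projectors of $\zeta^{\otimes n}$ and $\mu^{\otimes n}$ for their distinct positive eigenvalues $a$ and $b$. There are polynomially many of these, and their logarithms are $O(n)$. For $i=(a,b)$ set $r_i=a/b$ and $\Gamma_i=P_b\Pi_a$. Only the last inequality needs a proof. Since $\Pi_a\leq\zeta^{\otimes n}/a$,
\[
(P_b\Pi_aP_b)_{Q^n}\leq\frac1aP_b\,\zeta_Q^{\otimes n}P_b\leq e^{n\eta}\,\frac ba\,P_b.
\]
\end{IEEEproof}

\begin{pro}\label{pro:1}
For every $\alpha>1$, the supremum of $\frac1n\log(M^\theta\Pc)$ over all $n$ and all codes of length $n$ without feedback is $\theta C_\alpha$.
\end{pro}

\begin{IEEEproof}
The upper bound is (\ref{eq:conv}). For the lower bound, fix $c<C_\alpha$ and $\eta>0$, and take $Z,\mu,\tau$ from Lemma \ref{lm:fix}. Set
\[
\Gamma:=\mu^{-\bar\theta/2}\zeta^{\bar\theta/2},\qquad
\Gamma':=\tau^{-\theta/2}(\xi/\tr\xi)^{\theta/2},\qquad T:=\Gamma'\Gamma'^*.
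\]
By (\ref{eq:zx}),
\begin{equation}\label{eq:pair}
\tr T\cN(Z)=\tr\bigl[(\xi/\tr\xi)^\theta\,\xi^{\bar\theta}\bigr]=(\tr\xi)^{\bar\theta}>e^{\theta c}.
\end{equation}
The positive operator $Z':=\mu^{\bar\theta/2}\sigma^{-1/2}Z\sigma^{-1/2}\mu^{\bar\theta/2}$ has $Z'_{US}=\zeta^{\bar\theta}$. Therefore $\Xi:=\zeta^{-\bar\theta/2}Z'\zeta^{-\bar\theta/2}$ satisfies
\[
\Xi\geq0,\qquad \Xi_{US}\leq I,\qquad Z=\sigma^{1/2}\,\Gamma\,\Xi\,\Gamma^*\sigma^{1/2}.
\]

By Lemma \ref{lm:flat}, write $\Gamma^{\otimes n}=\sum_ir_i^{\bar\theta/2}\Gamma_i$ and $\Gamma'^{\otimes n}=\sum_j(r'_j)^{\theta/2}\Gamma'_j$. Each sum has at most $m$ terms, where $m$ is polynomial in $n$. Set
\[
Z_i:=(\sigma^{1/2})^{\otimes n}\,\Gamma_i\,\Xi^{\otimes n}\,\Gamma_i^*\,(\sigma^{1/2})^{\otimes n},\qquad T_j:=\Gamma'_j\Gamma_j'^*.
\]
For $X\geq0$ and any $m$ operators $O_i$, the Cauchy--Schwarz inequality gives $(\sum_iO_i)X(\sum_iO_i)^*\leq m\sum_iO_iXO_i^*$. Hence
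\[
Z^{\otimes n}\leq m\sum_ir_i^{\bar\theta}Z_i,\qquad T^{\otimes n}\leq m\sum_j(r'_j)^\theta\,T_j.
\]
By (\ref{eq:pair}), some pair $(i,j)$ satisfies
\[
r_i^{\bar\theta}(r'_j)^\theta\,\tr T_j\cN^{\otimes n}(Z_i)\geq m^{-4}e^{n\theta c}.
\]
The operators $Z_i$ and $T_j$ meet the hypotheses of Lemma \ref{lm:code} for $(\sigma^{\otimes n},\cN^{\otimes n})$, with $u=e^{n\eta}/r_i$ and $w=e^{n\eta}/r'_j$. The corresponding $\gamma$ is $O(n)$. We obtain a code of length $n$ with
\[
M^\theta\,\Pc\geq\frac{e^{n(\theta c-\eta)}}{4\gamma^2m^4}.
\]
Let $n\to\infty$, and then let $\eta\to0$ and $c\to C_\alpha$.
\end{IEEEproof}

{\it Proof of Theorem \ref{Th:exact}:}
Let $G^*(\theta):=\sup_R\{\theta R-G(R)\}$. Since $G=\inf_nG^{(n)}$, Proposition \ref{pro:1} says that $G^*(\theta)=\theta C_\alpha$ for $0<\theta<1$. Since $G$ is convex with slopes in $[0,1]$,
\[
G(R)=\sup_{0\leq\theta\leq1}\{\theta R-G^*(\theta)\}.
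\]
The expression in braces is concave in $\theta$. It is finite on $(0,1)$, because the bound $\rho_{UB}\leq d_B\,\rho_U\otimes I$ makes $C_\alpha$ finite. Removing the two endpoints therefore does not change the supremum, and $G(R)=F(R)$. With feedback, the optimal exponent at length $n$ lies between $F(R)$ and $G^{(n)}(R)$ by Theorem \ref{Th:conv}, so it has the same limit. \hfill\IEEEQED

{\it Proof of Corollary \ref{co:1}:}
Theorem \ref{Th:D} and the continuity of $G$ give $G(R)=0$ for $R\leq C$. Theorem \ref{Th:exact} and Property \ref{pr:1} part d) give $G(R)>0$ for $R>C$. For the second assertion, put $R=\frac1n\log M$. Theorem \ref{Th:conv} gives $F(R)\leq\frac1n\log\frac1{1-\varepsilon}<1$, and the bound follows from part d). \hfill\IEEEQED

We now turn to the SDC. We use two known facts.

\begin{lm}\label{lm:known}
\mbox{}
\begin{itemize}
\item[a)] (Buhrman, Cleve, de Wolf and Zalka \cite{bcwz}) There is an absolute constant $c_0$ such that, for every $n$ and $0<\epsilon\leq1/3$, some real polynomial $f$ of degree at most $\min\{n,c_0\sqrt{n\log(1/\epsilon)}\}$ satisfies $f(0)=1$ and $|f(i)|\leq\epsilon$ for $i=1,\dots,n$.
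\item[b)] (Marton \cite{marton}) If $D(P_{\hat S^n}\|p^n)\leq n\delta$, then $\hat S^n$ can be coupled with $S^n\sim p^n$ so that their expected Hamming distance is at most $n\sqrt{\delta/2}$.
\end{itemize}
\end{lm}

Fix $\delta\in(0,1/2]$, put $\beta:=e^{-n\delta}$, and consider a code for the SDC with
\begin{equation}\label{eq:ass}
\Pc\geq2\beta.
\end{equation}
Replacing each input by its best eigenvector, we may assume that the inputs are unit vectors $\psi_{k,s^n}$. Let $\mathcal G$ be the set of pairs $(k,s^n)$ whose correct probability is at least $\beta$. By (\ref{eq:ass}), $\mathcal G$ has probability at least $\beta$.

Take $f$ from Lemma \ref{lm:known} part a) with $\epsilon:=\beta\sqrt\delta/2$, and let $m\geq1$ be its degree. Let $X_1,\dots,X_N$ be the tensor products of Weyl (generalized Pauli) unitaries on $B^n$ with at most $m$ factors different from the identity. Then
\begin{equation}\label{eq:N}
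N\leq(end_B^2/m)^m.
\end{equation}
The next lemma uses the idea of \cite{bt} of approximating the projector onto the image of the channel by operators that act on few positions.

\begin{lm}\label{lm:list}
There are projectors $Q_{k|j}$ on $B^n$ with $\sum_kQ_{k|j}\leq(N^3/\epsilon^2)I$ for every $j$, and unit vectors $\psi'_{k,s^n}$ on $A^n$, such that
\[
\tr\bigl[Q_{k|\phi(s^n)}\,\cN_{s^n}(|\psi'_{k,s^n}\rangle\langle\psi'_{k,s^n}|)\bigr]\geq1-\delta\qquad\text{for all }(k,s^n)\in\mathcal G.
\]
\end{lm}

\begin{IEEEproof}
Let $Q_{k|j}$ be the spectral projector of $\sum_iX_iD_{k|j}X_i^*$ for the eigenvalues above $(\epsilon/N)^2$. These operators sum over $k$ to $NI$, which gives the first assertion. Since $D_{k|j}^2\leq D_{k|j}$, we also have, in operator norm,
\begin{equation}\label{eq:small}
\|(I-Q_{k|j})X_iD_{k|j}\|\leq\epsilon/N.
\end{equation}

Let $V_s:A\to BE$ be an isometric dilation of $\cN_s$. Fix $(k,s^n)\in\mathcal G$, and put $j=\phi(s^n)$ and $V=V_{s_1}\otimes\cdots\otimes V_{s_n}$. The operator $\Sigma:=\sum_t(I-V_{s_t}V_{s_t}^*)$ is a sum of projectors acting on different positions. Its spectrum lies in $\{0,\dots,n\}$, and the projector onto its kernel is $VV^*$. Hence
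\[
\|f(\Sigma)-VV^*\|\leq\epsilon,\qquad\|f(\Sigma)\|\leq1.
\]
Each term in the expansion of $f(\Sigma)$ acts on at most $m$ positions. Therefore $f(\Sigma)=\sum_{i=1}^NX_i\otimes O_i$, where $O_i=d_B^{-n}\tr_{B^n}[X_i^*f(\Sigma)]$ has norm at most one.

Set $\chi:=D_{k|j}V\psi_{k,s^n}$. Then $\|\chi\|\leq1$ and $\|V^*\chi\|\geq\langle\psi_{k,s^n},V^*\chi\rangle\geq\beta$. Define $\psi'_{k,s^n}:=V^*\chi/\|V^*\chi\|$. By (\ref{eq:small}),
\[
\|(I-Q_{k|j})V\psi'_{k,s^n}\|\leq\frac{\|(I-Q_{k|j})f(\Sigma)\chi\|+\epsilon}{\beta}\leq\frac{2\epsilon}\beta=\sqrt\delta.
\]
This is the second assertion. Outside $\mathcal G$ we choose $\psi'_{k,s^n}$ arbitrarily.
\end{IEEEproof}

{\it Proof of Theorem \ref{Th:SDC}:}
We first bound the rate of a code satisfying (\ref{eq:ass}). Let $(K,\hat S^n)$ be distributed as the message and the state sequence conditioned on $\mathcal G$. Put $J:=\phi(\hat S^n)$. The divergence of this distribution from the unconditioned one is at most $n\delta$, that is,
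\begin{equation}\label{eq:div}
\log M-H(K)+I(K;\hat S^n)+D(P_{\hat S^n}\|p^n)\leq n\delta.
\end{equation}

Let $\hat B^n$ be the output of $\cN_{\hat S^n}$ for the input $\psi'_{K,\hat S^n}$. Consider the test which reads $(K,J)$ and measures $Q_{K|J}$. By Lemma \ref{lm:list}, it accepts $\rho_{KJ\hat B^n}$ with probability at least $1-\delta$. It accepts $(I/M)\otimes\rho_{J\hat B^n}$ with probability at most $N^3/(\epsilon^2M)$. The relative entropy between these two operators is $\log M-H(K|J\hat B^n)$. By data processing, it is at least $(1-\delta)\log(\epsilon^2M/N^3)-\log2$. Thus
\begin{equation}\label{eq:fano}
H(K|J\hat B^n)\leq\delta\log M+\log(2N^3/\epsilon^2).
\end{equation}

By (\ref{eq:div}) and Lemma \ref{lm:known} part b), we can couple $\hat S^n$ with $S^n\sim p^n$ so that $\mathcal T:=\{t:S_t\neq\hat S_t\}$ has ${\rm E}|\mathcal T|\leq n\sqrt{\delta/2}$. We take $S^n$ to be conditionally independent of $K$ given $\hat S^n$. Then $H(\mathcal T)\leq nh(\sqrt{\delta/2})$, where $h$ is the binary entropy. Let $B^n$ be the output of $\cN_{S^n}$ for the same input $\psi'_{K,\hat S^n}$. We have
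\begin{align}
H(K|JB^n)&\leq H(K|JB^n\mathcal T)+H(\mathcal T)
\Le{a}H(K|J\hat B_{\mathcal T^c}\mathcal T)+H(\mathcal T)\notag\\
&\Le{b}H(K|J\hat B^n)+n\sqrt{2\delta}\log d_B+nh(\sqrt{\delta/2}).\label{eq:couple}
\end{align}
Step (a) discards the outputs in $\mathcal T$. Given all the classical variables, $B^n$ and $\hat B^n$ have the same marginal outside $\mathcal T$. Step (b) holds because conditioning on one more output lowers a conditional entropy by at most $2\log d_B$.

Now regard a block of $n$ uses as one letter of a channel with state $(S^n,\hat S^n)$, input $K$, and output $(J,B^n)$. By Theorem \ref{Th:BCN}, every rate below $I(K;JB^n)-I(K;\hat S^n)$ per block is achievable on it. Such a code can be run on the SDC if the sender and the state encoder generate $\hat S^n$ from $S^n$ with common random numbers. For some fixed value of these numbers, the correct probability is at least its average. Fixing that value gives a code with description rate $R_{\rm d}$. Hence, by (\ref{eq:div}),
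\begin{equation}\label{eq:ach}
n\Cs(R_{\rm d})\geq H(K)-H(K|JB^n)-I(K;\hat S^n)\geq\log M-n\delta-H(K|JB^n).
\end{equation}

It remains to estimate the error terms. The implied constants below depend only on $d_B$. Since $\Pc\leq d_B^n/M$, (\ref{eq:ass}) gives $\log M=O(n)$. It also gives $n\delta\geq\log2$. Therefore
\[
\log(1/\epsilon)=O\bigl(n\delta\log(1/\delta)\bigr),\qquad m/n=O\bigl(\sqrt{\delta\log(1/\delta)}\bigr).
\]
By (\ref{eq:N}), $\frac1n\log N=O((m/n)^{3/4})=O(\delta^{1/3})$. From (\ref{eq:fano})--(\ref{eq:ach}) we conclude that (\ref{eq:ass}) implies
\begin{equation}\label{eq:last}
\frac1n\log M\leq\Cs(R_{\rm d})+\kappa_0\,\delta^{1/3},
\end{equation}
where $\kappa_0\geq1$ depends only on $d_B$.

Finally, set $\kappa:=(2\kappa_0)^{-3}$ and $\delta:=\kappa\min\{1,(R-\Cs(R_{\rm d}))^3\}$. A code with $M\geq e^{nR}$ violates (\ref{eq:last}), so it has $\Pc<2e^{-n\delta}$. \hfill\IEEEQED

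\section{Conclusions}

For finite dimensional channels with a quantum state and free entanglement, we have found the exact strong converse exponent. It is positive precisely above Dupuis's capacity and is unaffected by quantum feedback. As with the capacity formula, we have no bound on the dimension of the auxiliary system. For a classical state, we have proved the exponential strong converse without entanglement, at every rate of the state description.

We have not settled the case of a quantum state without entanglement assistance. There the replacement of the input in Lemma \ref{lm:list} would also change the marginal on $S^n$, which the sender cannot do.

\appendices

\section{Proof of Property \ref{pr:1} Parts a) and b)}

{\it Proof of part a):}
Given a density operator $\rho$, put $Z=\rho_U^{-\theta/2}\rho\,\rho_U^{-\theta/2}$. For this $Z$, the logarithm of the ratio in part a) is
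\[
\theta\bigl\{D_\alpha(\rho_{UB}\|\rho_U\otimes\tau)-D_\alpha(\rho_{US}\|\rho_U\otimes\nu)\bigr\}.
\]
Conversely, the ratio does not change when $Z$ is rescaled, so we may assume $\tr Z_U^\alpha=1$. Following \cite{dfr}, put $\rho=Z_U^{(\alpha-1)/2}Z\,Z_U^{(\alpha-1)/2}$. This is a density operator with $\rho_U=Z_U^\alpha$, and $\rho_U^{-\theta/2}\rho\,\rho_U^{-\theta/2}=Z$. \hfill\IEEEQED

{\it Proof of part b):}
Let $\mathcal K$ be the set of triples $(\rho_S,\rho_B,H(US)-H(UB))$ arising from density operators on $UAS$. It is convex, as one sees by taking direct sums in $U$. It is bounded, since the last entry has modulus at most $\log(d_Sd_B)$. For a density operator $a$ on $S$, set
\[
\varphi(a):=\max\{H(b)+t:\ (a,b,t)\in\overline{\mathcal K}\}.
\]
This function is finite and concave.

We claim that $\varphi(\sigma)\leq C+H(\sigma)$. For triples in $\mathcal K$ with first entry $\sigma$, the bound $H(b)+t\leq C+H(\sigma)$ is the definition of $C$. Suppose that $(a_i,b_i,t_i)\in\mathcal K$ tends to $(\sigma,b,t)$. Since $\sigma>0$, for large $i$ we can write $\sigma=(1-\eta_i)a_i+\eta_ia_i'$ with density operators $a_i'$ and $\eta_i\to0$. Mixing with a triple whose first entry is $a_i'$ gives triples in $\mathcal K$ with first entry $\sigma$ and the same limit. This proves the claim.

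Since $\sigma>0$, $\varphi$ has a supergradient at $\sigma$. Thus there is a Hermitian $\Lambda$ with
\[
\varphi(a)+\tr a\Lambda\leq\varphi(\sigma)+\tr\sigma\Lambda\qquad\text{for all }a.
\]
Adding a multiple of $I$ to $\Lambda$, we may assume that $\nu_0:=e^\Lambda$ has trace one. Let $(\sigma,\tau_0,t_0)$ attain $\varphi(\sigma)$. This triple maximizes $H(b)+t+\tr a\log\nu_0$ over $\overline{\mathcal K}$.

Since $\cN(I)>0$, some triple in $\mathcal K$ has $b>0$. If $\tau_0$ were singular, the entropy would increase with infinite slope toward that triple, while the other terms are affine. Hence $\tau_0>0$. Differentiating at the maximum toward any $(a,b,t)\in\mathcal K$ gives
\[
t-\tr b\log\tau_0+\tr a\log\nu_0\leq t_0+H(\tau_0)+\tr\sigma\log\nu_0\leq C-D(\sigma\|\nu_0).
\]
For the triple arising from $\rho$, the left side is $D(\rho_{UB}\|\rho_U\otimes\tau_0)-D(\rho_{US}\|\rho_U\otimes\nu_0)$. \hfill\IEEEQED

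\section{Proof of Property \ref{pr:1} Parts c) and d)}

We use a standard type of continuity estimate; compare \cite{dfr}.

\begin{lm}\label{lm:cont}
Let density operators satisfy $\rho\leq\gamma\omega$, and set $\ell=\log(2+\gamma)$. Then
\[
D_{1+s}(\rho\|\omega)\leq D(\rho\|\omega)+3\ell^2s\qquad\text{for }0<s\leq1/(2\ell).
\]
\end{lm}

\begin{IEEEproof}
Let $(a_i,e_i)$ and $(b_j,f_j)$ be the eigenvalues and eigenvectors of $\rho$ and $\omega$. Let $X$ take the value $\log(a_i/b_j)$ with probability $a_i|\langle e_i,f_j\rangle|^2$. Then
\[
{\rm E}X=D(\rho\|\omega),\qquad {\rm E}e^{-X}\leq1,\qquad {\rm E}e^X=\tr\rho^2\omega^{-1}\leq\gamma.
\]
Since $\gamma\geq1$, we have $\ell>1$, and Jensen's inequality gives ${\rm E}e^{|X|/\ell}\leq(1+\gamma)^{1/\ell}\leq e$. Hence
\[
e^{sD_{1+s}(\rho\|\omega)}\Le{a}\tr\rho^{1+s}\omega^{-s}={\rm E}e^{sX}
\leq1+s{\rm E}X+\frac{s^2}2{\rm E}\bigl[X^2e^{s|X|}\bigr]
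\Le{b}1+sD(\rho\|\omega)+3\ell^2s^2.
\]
Step (a) is the Araki--Lieb--Thirring inequality. Step (b) uses $X^2\leq(4\ell/e)^2e^{|X|/(2\ell)}$, $s\leq1/(2\ell)$, and $8/e<3$. Taking logarithms proves the lemma.
\end{IEEEproof}

{\it Proof of part c):}
Averaging $\rho_{UB}$ over the $d_B^2$ Weyl unitaries on $B$ gives $\rho_U\otimes I/d_B$. Hence
\[
\rho_{UB}\leq d_B\,\rho_U\otimes I\leq(d_B/\lambda_0)\,\rho_U\otimes\tau_0.
\]
Also $\sigma\leq(d_B/\lambda_0)\nu_0$. Apply Lemma \ref{lm:cont} to these two pairs, and use $D_{1+s}\geq D$ for the pair $(\rho_{US},\rho_U\otimes\nu_0)$. Together with part b), this gives
\[
\Delta_{1+s}(\nu_0,\tau_0)+D_{1+s}(\sigma\|\nu_0)\leq C+6\ell^2s.
\]
\hfill\IEEEQED

{\it Proof of part d):}
If $0<R-C\leq6\ell$, take $s=(R-C)/(12\ell^2)$. Then $s\leq1/(2\ell)\leq1/2$, and part c) gives
\[
F(R)\geq\frac s{1+s}\cdot\frac{R-C}2\geq\frac{(R-C)^2}{36\,\ell^2}.
\]
For larger $R$ the assertion follows because $F$ is nondecreasing. \hfill\IEEEQED

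\end{document}
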